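# Finite Measurements of Diffuse Hidden Information Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ay and Crutchfield reduce a hidden information source by discarding the internal events and states that its output does not need. We fix the internal dynamics and ask how coarse the measurement can be before anything is discarded. For invertible measure-preserving maps of positive entropy, no finite measurement is fine enough. Noise changes the answer. If the transition probabilities on a standard Borel space are nonatomic and pairwise distinct, a generic measurement with three symbols leaves nothing to reduce outside a null set. No bound on entropy or dimension is needed. For nonatomic Feller dynamics on a locally compact, second countable space, with transition probabilities continuous in total variation, a generic measurement with two symbols determines the entire initial distribution if and only if a perfect measurement does. When the space is compact, the law of one waiting time suffices. Examples show that atoms can destroy these conclusions, that the null set cannot always be removed, and that reduction and causal-state reduction can disagree for every finite measurement that preserves the states.

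## I. INTRODUCTION

An instrument has finitely many readings, while the system it watches may have a continuum of states. A minimal model of the data retains only those distinctions between states that affect the readings. Its size therefore reflects both the system and the instrument.

It is natural to expect that a complicated system needs a rich instrument if all of its states are to survive minimization. For deterministic systems this is correct. We show that it is wrong for broad classes of noisy systems. The probabilities of output words are real numbers, and with enough noise a small alphabet can encode the whole internal state in them.

### A. Background

Ay and Crutchfield [1] describe a source by a *generator* $T$, a Markov kernel that produces the next internal state together with an output symbol. They associate two objects with it. One is the map $G_T$ from initial distributions to output processes. The other is the smallest $\sigma$-algebra $\sigma_Q(T)$ of internal events on which $T$ is still a generator. Their reduction restricts $T$ to $\sigma_Q(T)$ and then merges states with equal transition probabilities.

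For a deterministic map $f$ observed through a function $g$, they compute

$$\sigma_Q(T)=\sigma(g\circ f,\ g\circ f^2,\ \dots). \tag{1}$$

In that case they also show that their reduction agrees with *causal-state reduction*, which merges $x$ and $x'$ when $G_T(\delta_x)=G_T(\delta_{x'})$. They expect this agreement to extend to further generators.

One of their examples is an irrational rotation of the circle observed through a half circle. Its output is binary, yet no reduction is possible. We ask which stochastic dynamics admit such a measurement.

### B. Related Work

For deterministic systems this is the problem of generating partitions. Krieger [2] showed that an ergodic invertible transformation of entropy below $\log k$ has a two-sided generating partition into $k$ sets. Hochman [3] proved a Borel version, and Seward [4] treated actions of countable groups. Entropy is an obstruction in all of these theorems, as dimension is in delay embedding [5]. Markov operators have an entropy theory [6], and their generic properties have been studied [7, 8]. We know of no finite generator theorem for them.

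Injectivity of $G_T$ is van Handel's *observability* [9]. He notes that it appears hard to verify except for linear Gaussian models, finite state spaces, and invertible observation functions. With finitely many hidden states, generic identifiability is well understood [10–12], including for binary outputs. Those results are algebraic and take the dynamics to be generic as well. Here the dynamics is prescribed, the state space is uncountable, and the measurement is a deterministic function of the state.

Several of our tools are borrowed. The $\sigma$-algebra $\sigma_Q(T)$ corresponds to event bisimilarity of labelled Markov processes, and Lemma 3.1 is a version of its logical characterization [13]. Replacing randomized rules by deterministic ones goes back to Dvoretzky, Wald, and Wolfowitz [14]. Baire category is a standard route to generator theorems [15]. Our contributions are the two density constructions. The first adapts the engineering idea of modulating a carrier, which here the source itself must supply. The second prescribes a resolvent and then solves for the measurement.

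### C. Outline

Section II states the problem. Section III shows how to pass from randomized to deterministic measurements. Section IV proves the three-symbol theorem and a two-symbol result for reversible dynamics. Section V proves the two-symbol theorem for smoothing dynamics and derives a uniqueness statement. Section VI discusses the hypotheses through three counterexamples.

## II. MEASUREMENTS OF MARKOV DYNAMICS

Throughout, $(Q,\mathcal Q)$ is a standard Borel space, and $C_1,C_2,\dots$ enumerates a countable algebra generating $\mathcal Q$. We use the Lusin–Souslin theorem [16]: a Borel injection between standard Borel spaces is an isomorphism onto a Borel set. In particular, countably many Borel functions that separate points generate $\mathcal Q$.

The *internal dynamics* is a Markov kernel $P$ on $Q$, with chain $X_0,X_1,\dots$. We write $P\phi(x)=\int\phi(z)\,P(x,dz)$, and $\mu P$ for the law of $X_1$ when $X_0$ has law $\mu$.

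A *measurement* is a measurable map $g$ from $Q$ to a finite alphabet $\Delta$. It defines the generator

$$T_g(x,B\times\{s\})=P\big(x,B\cap g^{-1}(s)\big).$$

The output is $Y_n=g(X_n)$, $n\ge1$, and its law is $G_{T_g}(\mu)$.

A $\sigma$-algebra $\mathcal A\subseteq\mathcal Q$ is *stable* for a generator $T$ if $T(\cdot,B\times\{s\})$ is $\mathcal A$-measurable for all $B\in\mathcal A$ and $s\in\Delta$. Then $\sigma_Q(T)$ is the smallest stable $\sigma$-algebra. The *word functions* of $T$ are the functions $x\mapsto\Pr_x\{Y_1=s_1,\dots,Y_n=s_n\}$, including the constant $1$ for the empty word. By induction on $n$, they are $\sigma_Q(T)$-measurable.

**Definition 2.1.** A generator $T$ is *reduced* if $\sigma_Q(T)=\mathcal Q$, and *observable* if $G_T$ is injective. The dynamics $P$

1. is *diffuse* if every $P(x,\cdot)$ is nonatomic;
2. *separates states* if $x\mapsto P(x,\cdot)$ is injective;
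3. *separates distributions* if $\mu\mapsto\mu P$ is injective on probability measures.

**Proposition 2.2.** *If $T_g$ is reduced, then $P$ separates states and neither reduction step of Ref. 1 changes $T_g$. If $T_g$ is observable, then it is reduced, its causal states are single points, and $P$ separates distributions.*

*Proof.* The equalities $P(x,\cdot)=P(x',\cdot)$ and $T_g(x,\cdot)=T_g(x',\cdot)$ are equivalent. If they hold, the Borel sets containing both points or neither form a stable $\sigma$-algebra. For reduced $T_g$ this forces $x=x'$.

If $T_g$ is observable, its word functions separate points and so generate $\mathcal Q$. Finally, $G_{T_g}(\mu)$ depends on $\mu$ only through $\mu P$. $\Box$

The two separation conditions are therefore necessary. They say exactly that the perfect measurement $Y_n=X_n$ is reduced, or observable. For finite measurements they are not sufficient.

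**Example 2.3 (Deterministic Chaos).** Let $P(x,\cdot)=\delta_{f(x)}$, where $f$ is invertible and preserves a probability measure of positive entropy. Then $P$ separates distributions. By Eq. (1), a reduced measurement would be a finite one-sided generating partition. Such a partition forces zero entropy [17, Corollary 4.18.1]. Thus no finite measurement is reduced, even modulo null sets. $\Box$

**Problem Statement 2.4.** *For which dynamics can a finite measurement do what the perfect measurement does, and how many symbols does it need?*

## III. RANDOMIZED MEASUREMENTS

Randomized measurements are easier to perturb than deterministic ones, so we use them as an intermediate step.

A *randomized measurement* is a family $h=(h_s)_{s\in\Delta}$ of nonnegative measurable functions with sum $1$. Its generator is

$$T_h(x,B\times\{s\})=P(h_s1_B)(x).$$

We identify a measurement $g$ with $(1_{\{g=s\}})_s$.

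A *term* is a formal expression built from the constant $1$ by rational linear combinations, products, and the operations $t\mapsto P(h_s\,t)$. Substituting $h$ in a term $t$ gives a function $t[h]$ on $Q$, bounded uniformly in $h$. Word functions are given by terms.

**Lemma 3.1.** *The functions $t[h]$ generate $\sigma_Q(T_h)$. For every probability measure $\nu$, each bounded $\sigma_Q(T_h)$-measurable function is an $L^1(\nu)$-limit of such functions.*

*Proof.* By induction, $t[h]$ is measurable for every stable $\sigma$-algebra. Conversely, let $\mathcal A$ be generated by the $t[h]$. Consider the bounded measurable $\phi$ for which every $P(h_s\phi)$ is $\mathcal A$-measurable. They form a vector space that is closed under bounded pointwise limits and contains the multiplicative class of all $t[h]$. By the monotone class theorem it contains all bounded $\mathcal A$-measurable functions, so $\mathcal A$ is stable.

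The same theorem, applied to the bounded functions in the $L^1(\nu)$-closure of the $t[h]$, gives the second assertion. $\Box$

A *reference measure* is a probability measure $\lambda$ with $\lambda P\ll\lambda$. A stationary distribution is one. More generally, any initial distribution $\mu$ is dominated by the reference measure $\sum_{n\ge0}2^{-n-1}\mu P^n$. Fix such a $\lambda$, and write $\|\cdot\|_1$ for the norm of $L^1(\lambda)$.

After identifying those at distance zero, the measurements with alphabet $\Delta$ form a complete metric space under

$$\rho(g,g')=\lambda P\{g\ne g'\}.$$

A property is *generic* if it holds on a dense $G_\delta$ set. On randomized measurements we use the pseudometric

$$d(h,h')=\sum_{s\in\Delta}\sum_{j\ge1}2^{-j}\,\big\|P\big((h_s-h'_s)1_{C_j}\big)\big\|_1 .$$

Uniform convergence implies $d$-convergence, and $d\le2\rho$ on measurements.

**Lemma 3.2.** *Suppose $d(h^n,h)\to0$. Then $t[h^n]\to t[h]$ boundedly in $\lambda$-measure for every term $t$. If $h^n$ and $h$ are deterministic, then $\rho(h^n,h)\to0$.*

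*Proof.* Any bounded measurable $\phi$ can be approximated in $L^1(\lambda P)$ by linear combinations of the $1_{C_j}$. Therefore

$$\big\|P\big((h^n_s-h_s)\phi\big)\big\|_1\to0. \tag{2}$$

We now use induction on terms. Sums and products are immediate. For the remaining operation, write

$$P(h^n_s\,t[h^n])-P(h_s\,t[h])=P\big(h_s^n(t[h^n]-t[h])\big)+P\big((h^n_s-h_s)\,t[h]\big).$$

The first summand tends to zero in $L^1(\lambda)$ by the induction hypothesis and $\lambda P\ll\lambda$. The second does so by Eq. (2).

In the deterministic case, $\rho(h^n,h)=\sum_s\int P\big((h_s-h_s^n)h_s\big)\,d\lambda$, and Eq. (2) applies again. $\Box$

Call a measurable $F:Q\to[0,1]$ a *carrier* if its law under $P(x,\cdot)$ is nonatomic for $\lambda$-almost every $x$. A rapidly varying function of a carrier can stand in for an independent random variable.

**Lemma (Averaging) 3.3.** *Let $F$ be a carrier, and let $\Phi_1,\dots,\Phi_m$ be bounded measurable functions on $Q\times[0,1]$. Put $\bar\Phi_i(z)=\int_0^1\Phi_i(z,u)\,du$. For every $\varepsilon>0$ there is a $\sigma(F)$-measurable $U:Q\to[0,1]$ such that*

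$$\big\|P\big(\Phi_i(\cdot,U(\cdot))-\bar\Phi_i\big)\big\|_1<\varepsilon,\qquad i=1,\dots,m.$$

*Proof.* Partition $[0,1]$ into $n$ intervals $I$ of equal length. Choose independent uniform variables $u_I$, and set $U=u_I$ on $\{F\in I\}$.

For fixed $x$, the quantity $P\big(\Phi_i(\cdot,U)-\bar\Phi_i\big)(x)$ is a sum of independent centered variables. The one indexed by $I$ is bounded by $2\sup|\Phi_i|\,P(x,\{F\in I\})$. The second moment of the sum is thus at most

$$4\sup|\Phi_i|^2\,\max_I P(x,\{F\in I\}).$$

This tends to zero for almost every $x$ as $n\to\infty$. By dominated convergence, the expected sum over $i$ of the squared $L^2(\lambda)$-norms tends to zero. For large $n$, some choice of the $u_I$ therefore works. $\Box$

**Proposition 3.4.** *Let $P$ be diffuse. Given countably many $d$-open, $d$-dense sets of randomized measurements, a generic deterministic measurement belongs to all of them.*

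*Proof.* We first show that deterministic measurements are $d$-dense. Given $h$, divide $[0,1]$ into consecutive intervals of lengths $h_s(z)$, and let $\gamma(z,u)$ be the label of the interval containing $u$. Since $P$ is diffuse, any Borel injection $Q\to[0,1]$ is a carrier. Apply Lemma 3.3 to the functions $1_{\{\gamma(z,u)=s\}}1_{C_j}(z)$, with $s\in\Delta$ and $j\le m$. For large $m$ and small $\varepsilon$, the measurement $g(z)=\gamma(z,U(z))$ is as close to $h$ as desired.

Each given set thus meets the deterministic measurements in a relatively open and dense set. On these measurements $d$ and $\rho$ define the same topology, by Lemma 3.2. Baire's theorem completes the proof. $\Box$

## IV. MEASUREMENTS WITHOUT REDUCTION

A Borel set $Q_0$ is *absorbing* if $P(x,Q_0)=1$ for all $x\in Q_0$. Every $T_g$ then restricts to a generator on $Q_0$.

**Theorem (Three Symbols) 4.1.** *Let $P$ be a diffuse kernel that separates states, and let $\lambda$ be a reference measure. For a generic measurement $g:Q\to\{0,1,2\}$, the generator $T_g$ is reduced on an absorbing set $Q_0$ with $\lambda(Q_0)=1$. If $P(x,\cdot)\ll\lambda$ for every $x$, one can take $Q_0=Q$.*

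The probability of symbol $1$ will serve as a carrier. We write a chosen set into the balance between symbols $0$ and $2$, with a sign that oscillates rapidly along the carrier. This barely changes the measurement in the distance $d$. Nevertheless $\sigma_Q$ can recover the set's one-step probability, because it knows the sign.

*Proof.* The proof has three steps.

1. *Constructing a carrier.* We show that the $h$ for which $Ph_1$ is a carrier and all $h_s$ are bounded away from zero are dense.

   After a uniformly small change, assume that all $h_s\ge2\eta$, where $\eta>0$ is small. With independent uniform variables $\tau_j\in[0,1]$, put

   $$a=\eta\sum_{j\ge1}2^{-j}\tau_j1_{C_j},\qquad F=P(h_1+a).$$

   If $z\ne z'$, then $P(z,C_j)\ne P(z',C_j)$ for some $j$. So $F(z)-F(z')$ is a nonconstant affine function of $\tau_j$, and it vanishes with probability zero.

   Since $P$ is diffuse, the measure $\int\lambda(dx)\,P(x,\cdot)\otimes P(x,\cdot)$ gives no mass to the diagonal. By Fubini's theorem, for almost every choice of the $\tau_j$ it gives no mass to $\{F(z)=F(z')\}$. This says that $F$ is a carrier. The measurement $(h_0-a,h_1+a,h_2)$ is as required.

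2. *Modulating the carrier.* Fix $C=C_j$ and $\varepsilon>0$, and let

   $$\mathcal U(j,\varepsilon)=\{h:\ \|t[h]-P1_C\|_1<\varepsilon\ \text{for some term }t\}.$$

   This set is open by Lemma 3.2. To prove that it is dense, take $h$ as in Step 1, with all $h_s\ge\eta$ and carrier $F=Ph_1$.

   Apply Lemma 3.3 to functions of the form $(2\cdot1_{\{u\le1/2\}}-1)\phi(z)$. We obtain $\sigma(F)$-measurable $r_n:Q\to\{-1,1\}$ such that

   $$\|P(r_nh_2)\|_1\to0,\qquad \|P(r_n1_C1_{C_i})\|_1\to0\quad\text{for every } i.$$

   Define

   $$h^n=\big(h_0-\eta r_n1_C,\ \ h_1,\ \ h_2+\eta r_n1_C\big).$$

   These are randomized measurements, and $d(h^n,h)\to0$.

   The middle component is unchanged. Hence $F$, and with it $r_n$, is $\sigma_Q(T_{h^n})$-measurable. By stability, so is

   $$\eta^{-1}P(h_2^n\,r_n)=P1_C+\eta^{-1}P(h_2\,r_n). \tag{3}$$

   The last summand tends to zero in $L^1(\lambda)$. Lemma 3.1 now gives $h^n\in\mathcal U(j,\varepsilon)$ for large $n$.

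3. *Recovering all events.* By Proposition 3.4, a generic $g$ belongs to all the sets $\mathcal U(j,1/m)$. Each $P1_{C_j}$ then agrees almost everywhere with a $\sigma_Q(T_g)$-measurable function. The functions $P1_{C_j}$ separate points, so they generate $\mathcal Q$. Consequently there are sets $C_j'\in\sigma_Q(T_g)$ and a Borel set $Q_1$ of full measure on which $1_{C_j}=1_{C'_j}$ for every $j$. Put

   $$Q_0=\{x:\ P^n(x,Q_1)=1\ \text{for all }n\ge1\}.$$

   This set is absorbing. Since $\lambda P^n\ll\lambda$, it has full measure and contains every $x$ with $P(x,\cdot)\ll\lambda$.

   On $Q_0$ we have $P1_{C_j}=P1_{C_j'}$. The trace of $\sigma_Q(T_g)$ on $Q_0$ is therefore the full Borel $\sigma$-algebra. The terms of the restricted generator are the restrictions of the terms of $T_g$. By Lemma 3.1, the restricted generator is reduced. $\Box$

By density, $g$ can be chosen with $\lambda P\{g\neq 0\}$ arbitrarily small. For stationary $\lambda$, the output can thus have arbitrarily small entropy rate.

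For reversible dynamics with an injective transition operator, the carrier is unnecessary.

**Theorem (Reversible Dynamics) 4.2.** *Let $P$ be diffuse, reversible with respect to a probability measure $\lambda$, and injective on $L^2(\lambda)$. For a generic $g:Q\to\{0,1\}$, the word functions span a dense subspace of $L^2(\lambda)$. In particular, $G_{T_g}$ is injective on distributions with square-integrable density, and $x\mapsto G_{T_g}(\delta_x)$ is injective on a set of full measure.*

*Proof.* For a randomized measurement $h$, let $W_h$ be the closed span of its word functions, and let $\Pi$ be the orthogonal projection onto $W_h$. The space $W_h$ is invariant under each $\phi\mapsto P(h_s\phi)$, and so under their sum $P$. Since $P$ is self-adjoint, it commutes with $\Pi$. For $\phi\in W_h$,

$$P(I-\Pi)(h_1\phi)=(I-\Pi)P(h_1\phi)=0.$$

Injectivity gives $h_1\phi\in W_h$. Hence $W_h$ contains all polynomials in $h_1$, and it equals $L^2(\lambda)$ whenever $h_1$ is injective.

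Such $h$ are uniformly dense. Indeed, one can replace $h_1$ by $(\min\{\lfloor nh_1\rfloor,n-1\}+\iota)/n$, where $\iota:Q\to[0,1)$ is a Borel injection. The sets $\{h:\operatorname{dist}_{L^2}(1_{C_j},W_h)<1/m\}$ are therefore dense. They are open by Lemma 3.2, so Proposition 3.4 gives $W_g=L^2(\lambda)$ for generic $g$.

The statement about densities follows at once. For the last statement, approximate each $1_{C_j}$ almost everywhere by linear combinations of word functions. $\Box$

**Example 4.3 (Noisy Cellular Automata).** Let $Q=\{0,1\}^{\mathbb Z}$. Apply any Borel injection $f$, such as an invertible cellular automaton, and then flip each site independently with probability $p\in(0,1/2)$. The transition probabilities are nonatomic and their marginals determine $f(x)$, so Theorem 4.1 applies.

If $f$ is the identity, the dynamics is reversible for the uniform measure. The Walsh functions form an eigenbasis with nonzero eigenvalues $(1-2p)^n$, so Theorem 4.2 applies as well. $\Box$

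## V. OBSERVABLE MEASUREMENTS

We now seek a binary measurement that separates all initial distributions, without reversibility and without exceptional sets.

In this section $Q$ is a locally compact, second countable Hausdorff space. Let $C_0$ denote the continuous functions vanishing at infinity, $C_c$ those with compact support, and $\|\cdot\|$ the supremum norm. Put $E=C_0+\mathbb R1$. For compact $Q$, all three spaces equal $C(Q)$.

**Definition 5.1.** The dynamics $P$ is *smoothing* if it is diffuse, $x\mapsto P(x,\cdot)$ is continuous in total variation, and $PC_0\subseteq C_0$.

For smoothing $P$, let $\mathcal S$ be the class of Borel sets $A$ with $P1_A\in C_0$. It contains all relatively compact Borel sets, and so all Borel sets if $Q$ is compact. Give it the distance

$$\rho_\infty(A,A')=\sup_xP(x,A\triangle A').$$

Modulo sets at distance zero, $\mathcal S$ is complete: a sequence with summable consecutive distances converges to its upper limit. In this section, "generic" refers to this space.

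**Theorem (Two Symbols) 5.2.** *For smoothing $P$, the following are equivalent:*

1. *$P$ separates distributions.*
2. *Some measurement gives an observable generator.*
3. *For generic $A\in\mathcal S$, the measurement $1_A$ gives an observable generator.*

*When they hold, for generic $A$ the initial distribution $\mu$ is already determined by the numbers*

$$\Pr\nolimits_\mu\{Y_1=1\ \text{and}\ Y_i=1\text{ for }3\le i\le n+2\},\qquad n\ge0. \tag{4}$$

*If $Q$ is also compact, then for generic $A$ it is determined by the law of the waiting time $\inf\{n\ge2:Y_n=0\}$.*

The proof uses four lemmas, in which $P$ is assumed to be smoothing.

We describe a randomized binary measurement by the single function $h=h_1$. Let $\mathcal H$ be the set of measurable $h:Q\to[0,1]$ with $Ph\in C_0$, and put

$$K_h\phi=P(h\phi).$$

This is a contraction from $E$ into $C_0$. Give $\mathcal H$ the topology of strong convergence of the operators $K_h$. It is pseudometrizable because $E$ is separable. Extend $\rho_\infty$ to bounded measurable functions by $\rho_\infty(h,h')=\big\|P|h-h'|\big\|$, so that $\|K_h-K_{h'}\|\le\rho_\infty(h,h')$.

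Choose a dense sequence $(x_i)$ in $Q$, and put $\lambda=\sum_{i\ge1}2^{-i}P(x_i,\cdot)$. This measure is nonatomic. By continuity it dominates every $P(x,\cdot)$, say $P(x,\cdot)=p_x\lambda$. Weak-$*$ convergence refers to $L^\infty(\lambda)$.

We use one elementary fact. If $L$ is a Borel set and $0\le a\le1_L$, there are Borel sets $B_n\subseteq L$ with

$$1_{B_n}\to a\quad\text{weak-}*. \tag{5}$$

To obtain $B_n$, choose in each cell $D$ of the partition of $L$ by $C_1,\dots,C_n$ a subset of measure $\int_Da\,d\lambda$.

**Lemma 5.3.** *Let $h\in\mathcal H$. If $u_n\to0$ weak-$*$, then $\|P(hu_n)\|\to0$. The operator $K_h$ is compact on $E$.*

*Proof.* The map $x\mapsto hp_x$ is continuous into $L^1(\lambda)$ and vanishes at infinity. Its range is therefore relatively compact. A weak-$*$ null sequence is bounded, so it tends to zero uniformly on that range.

For compactness, note that every bounded sequence in $E$ has a weak-$*$ convergent subsequence. Its image under $K_h$ converges uniformly by the first assertion. $\Box$

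**Lemma 5.4.**

1. *$\mathcal H\cap C_c$ is dense in $\mathcal H$. So is the set of strictly positive functions in $\mathcal H\cap C_0$.*
2. *Given countably many open dense subsets of $\mathcal H$, the indicator of a generic $A\in\mathcal S$ belongs to all of them.*
3. *For every nonnegative $\phi\in C_c$ and $0<\delta<1$, there is a nonnegative $\zeta\in C_c$ with $\|P\zeta-P\phi\|<\delta$ and $\|P1_{\{\zeta>0\}}\|<\delta$.*

*Proof.*

1. If compact sets $L_n$ increase to $Q$, then $\rho_\infty(h,h1_{L_n})\to0$ by Lemma 5.3. A compactly supported $h$ is an almost everywhere limit of continuous $h_n:Q\to[0,1]$ supported in one compact set $L$. Lemma 5.3, applied to $1_L$ and $|h_n-h|$, gives $\rho_\infty(h_n,h)\to0$. Mixing in a small multiple of a strictly positive element of $\mathcal H\cap C_0$ gives the second assertion.

2. Let $h\in\mathcal H$ be supported in a compact set $L$, and take $B_n\subseteq L$ from Eq. (5) with $a=h$. Lemma 5.3 gives $K_{1_{B_n}}\phi\to K_h\phi$ for every $\phi\in E$. So $\mathcal S$ is dense in $\mathcal H$.

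   By Baire's theorem, it remains to show that $\mathcal H$ induces the $\rho_\infty$-topology on $\mathcal S$. Suppose $K_{1_{A_n}}\to K_{1_A}$ strongly. Averaging over the points $x_i$ gives $\int(1_{A_n}-1_A)\phi\,d\lambda\to0$ for $\phi\in C_0$. Hence $1_{A_n}\to1_A$ weak-$*$. Now

   $$P1_{A_n\triangle A}=(K_{1_{A_n}}1-K_{1_A}1)+2P\big(1_A(1_A-1_{A_n})\big).$$

   Both summands tend to zero uniformly, the second by Lemma 5.3.

3. Let $L$ be the support of $\phi$, and let $\beta=\delta/2$. By Eq. (5) with $a=\beta1_L$ and Lemma 5.3, some $B\subseteq L$ satisfies

   $$\|\beta^{-1}P(\phi1_B)-P\phi\|<\delta,\qquad\|P1_B\|<\delta.$$

   Lusin's theorem gives continuous $b_n:Q\to[0,1]$ with $\lambda\{b_n\ne1_B\}\to0$. By Lemma 5.3, $\|P1_{L\cap\{b_n\ne1_B\}}\|\to0$. Take $\zeta=\phi b_n/\beta$ with $n$ large. $\Box$

Let $Z(h)$ be the closed span in $E$ of the functions $K_h^n1$, $n\ge0$. These are the probabilities of runs of ones. It is hard to describe $Z(h)$ for a given $h$. We therefore choose a function first, and then construct a measurement whose space $Z$ contains it.

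**Lemma (Prescribed Resolvent) 5.5.** *Let $\kappa\in C_0$ be nonnegative and let $\theta>0$. Suppose that $w=1-P\kappa$ satisfies $\inf w>0$ and $\theta\kappa\le w$. For $0\le\tau\le1$, put*

$$w_\tau=1-\tau P\kappa,\qquad h_\tau=\frac{\theta\tau\kappa}{w_\tau}.$$

*Then $h_\tau\in\mathcal H$, and $w_\tau\in Z(h_\tau)$ for all but finitely many $\tau$.*

*Proof.* Since $w_\tau\ge w$, we have $0\le h_\tau\le1$ and $h_\tau\in C_0$. By construction $K_{h_\tau}w_\tau=\theta(1-w_\tau)$, that is,

$$(I+\theta^{-1}K_{h_\tau})\,w_\tau=1. \tag{6}$$

The series $h_\tau=\theta\sum_{n\ge0}\tau^{n+1}\kappa(P\kappa)^n$ converges in norm on a complex disk of radius greater than one, because $\|P\kappa\|<1$. By Lemma 5.3, it defines a holomorphic family of compact operators $K_{h_\tau}$ on the complexification of $E$. This family vanishes at $\tau=0$.

We apply the analytic Fredholm theorem [18, Theorem VII.1.9]. It states that, for a holomorphic family $S(\tau)$ of compact operators on a connected domain, $I+S(\tau)$ either is nowhere injective or fails to be injective at only finitely many points of each compact set. Thus $I+\theta^{-1}K_{h_\tau}$ is injective for all but finitely many $\tau\in[0,1]$.

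For such $\tau$, restrict this operator to the closed invariant subspace $Z(h_\tau)$. The restriction is an injective compact perturbation of the identity, so it is onto. Equation (6) therefore has a solution in $Z(h_\tau)$. By injectivity on $E$, that solution is $w_\tau$. $\Box$

Where $\kappa$ is close to $1$, the function $w/\theta$ is close to $1/h$. Making $h$ very small on a rare set then produces very large values in an element of $Z(h)$. The next lemma uses this to encode an arbitrary function by a small change of measurement.

**Lemma 5.6.** *Suppose that $P$ separates distributions. Then $PC_0$ is dense in $C_0$. For nonnegative $\phi\in C_c$ and $\varepsilon>0$, the set*

$$\mathcal U(\phi,\varepsilon)=\{h\in\mathcal H:\ \|K_hP(\xi-\phi)\|<\varepsilon\ \text{for some }\xi\in Z(h)\}$$

*is open and dense. If $Q$ is compact, the same holds with $P$ in place of $K_hP$.*

*Proof.* A finite signed measure $\nu$ that annihilates $PC_0$ satisfies $\nu P=0$. It has total mass zero, so it is a multiple of the difference of two probability measures with the same image. Hence $\nu=0$, and the Hahn–Banach theorem gives the first assertion.

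In the definition of $\mathcal U$ one may take $\xi$ to be a polynomial in $K_h$ applied to $1$. Products of contractions are strongly continuous, so $\mathcal U$ is open.

For density, fix $h^*\in\mathcal H\cap C_c$ and $0<\delta<\min\{1/2,\varepsilon/3\}$. In three steps we construct an element of $\mathcal U$ within $\rho_\infty$-distance $5\delta$ of $h^*$.

1. *The profile.* Take $\zeta$ from Lemma 5.4(3), and put

   $$c=\frac1\delta,\qquad M=\frac4{\delta^2},\qquad a=\delta+(1-2\delta)h^*,\qquad v^*=\frac1a+M\zeta.$$

   Then $v^*\ge1+\delta$ and $v^*-c\in C_c$. By the first assertion, there is $b\in C_c$ such that $v=c+Pb$ satisfies $\|v-v^*\|\le\delta/2$. In particular $v\ge1+\delta/2$.

   We have $|1/v-1/v^*|\le\delta/2$, $\ |1/v^*-a|\le1_{\{\zeta>0\}}$, and $|a-h^*|\le\delta$. Also $\|v/M-\zeta\|\le(c+1)/M\le\delta$. Therefore

   $$\rho_\infty(1/v,h^*)<3\delta,\qquad\|Pv/M-P\phi\|\le2\delta. \tag{7}$$

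2. *The measurement.* Choose $\theta>0$ with $\theta(c+\|b\|)\le\delta/2$, and a compact set $L$ containing the supports of $b$, $h^*$ and $\zeta$. For $\chi\in C_c$ with $0\le\chi\le1$, define

   $$q=\sum_{n\ge0}2^{-n-1}P^n(1-\chi).$$

   Then $0\le q\le1$, $\ 1-q\in C_0$, and $Pq\le2q$. Along a sequence $\chi\uparrow1$, both $q$ and $Pq$ decrease to zero, uniformly on $L$ by Dini's theorem. Choose $\chi$ so that $q\le\delta/2$ and $Pq\le\theta\delta$ on $L$. If $Q$ is compact, take $\chi=1$, so that $q=0$. Put

   $$\kappa=(1-\theta c)(1-q)-\theta b,\qquad w=1-P\kappa=\theta v+(1-\theta c)Pq.$$

   Then $\kappa\in C_0$, with $\kappa\ge1-\delta$ on $L$ and $\kappa\ge0$ off $L$. Everywhere,

   $$\kappa\le1+\delta/2\le v\le w/\theta.$$

   So the hypotheses of Lemma 5.5 hold. Let $h=\theta\kappa/w$.

   On $L$ we have $|\kappa-1|\le\delta$ and $v\le w/\theta\le v+\delta$, so $|h-1/v|\le2\delta$. Off $L$ we have $0\le h\le(1+\delta/2)/v$ and $v\ge c-\delta/2$, so $|h-1/v|\le1/v\le2\delta$. With Eq. (7), this gives $\rho_\infty(h,h^*)<5\delta$.

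3. *The approximation.* Put $\xi=w/(\theta M)$. Then

   $$P\xi=\frac{Pv}{M}+R,\qquad R=\frac{(1-\theta c)P^2q}{\theta M}.$$

   Since $P^2q\le2Pq$ and $w\ge(1-\theta c)Pq$, we have $0\le hR\le2\kappa/M\le\delta$. Equation (7) now gives

   $$\|K_hP(\xi-\phi)\|\le3\delta<\varepsilon.$$

   For compact $Q$ we have $R=0$, and so $\|P(\xi-\phi)\|\le2\delta<\varepsilon$.

   Finally, $h_\tau\to h$ and $w_\tau\to w$ uniformly as $\tau\to1$. For $\tau$ near $1$, the strict inequalities therefore persist with $h_\tau$ and $w_\tau/(\theta M)$ in place of $h$ and $\xi$. By Lemma 5.5, we can choose such a $\tau$ with $w_\tau\in Z(h_\tau)$. $\Box$

*Proof of Theorem 5.2.* Statement 3 implies 2, and 2 implies 1 by Proposition 2.2. Assume 1.

For $\psi\in C_0$, the set

$$\mathcal V(\psi,\varepsilon)=\{h\in\mathcal H:\operatorname{dist}(\psi,K_hPC_0)<\varepsilon\}$$

is open. It contains every strictly positive $h\in\mathcal H\cap C_0$, because both $P$ and multiplication by $h$ have dense range in $C_0$. By Lemma 5.4(1) it is dense.

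Let $\phi$ range over a countable set of nonnegative functions in $C_c$ with dense span in $C_0$. Let $\psi$ range over a countable dense subset of $C_0$. By Lemmas 5.4(2) and 5.6, for generic $A$ the function $1_A$ lies in all the sets $\mathcal U(\phi,1/m)$ and $\mathcal V(\psi,1/m)$.

Write $K=K_{1_A}$. Membership in the sets $\mathcal U$ shows that the closed span of the functions $KPK^n1$ contains $KPC_0$. Membership in the sets $\mathcal V$ shows that $KPC_0$ is dense in $C_0$. Hence the integrals $\int KPK^n1\,d\mu$ determine $\mu$. These integrals are the numbers in Eq. (4).

For compact $Q$, the last assertion of Lemma 5.6 shows in the same way that, generically, the functions $PK^n1$ span a dense subspace of $C(Q)$. Their integrals are $\Pr_\mu\{Y_2=\dots=Y_{n+1}=1\}$, the tail probabilities of the waiting time. $\Box$

**Example 5.7 (Noisy Maps).** Let $f$ be a homeomorphism of $\mathbb R^d$ or of a torus, and let $X_{n+1}=f(X_n)+N_{n+1}$. Here the $N_n$ are independent with a common nondegenerate Gaussian law $\gamma$, wrapped in the case of the torus. This dynamics is smoothing. It separates distributions because $\mu P=(f_*\mu)*\gamma$ and the Fourier transform of $\gamma$ has no zeros.

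Theorem 5.2 thus covers sampled Brownian motion, noisy Hénon maps, and noisy rotations through any angle. It also covers a hyperbolic toral automorphism at every positive noise level. At noise level zero, Example 2.3 rules out every finite measurement of that system. $\Box$

Ay and Crutchfield observe that the extreme points of $\operatorname{im}(G_T)$ bound the internal state space from below, and they anticipate uniqueness of minimal generators. An observable generator attains their bound, and it is unique in doing so.

**Corollary (Uniqueness) 5.8.** *Let $T$ be an observable generator supplied by Theorem 5.2. Then $x\mapsto G_T(\delta_x)$ is a bijection from $Q$ onto the extreme points of $\operatorname{im}(G_T)$. Every generator $T'$ on a standard Borel space $Q'$ that has the same image and this same property is isomorphic to $T$.*

*Proof.* The map $G_T$ is affine and injective, and the extreme probability measures on $Q$ are the point masses. This proves the first assertion.

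Define a bijection $f:Q'\to Q$ by $G_T(\delta_{f(y)})=G_{T'}(\delta_y)$. The Lusin–Souslin theorem, applied to the word functions, shows that $f$ is a Borel isomorphism. Extend $G_T$ and $G_{T'}$ to finite measures by scaling. Then $G_T$ remains injective, and $G_{T'}=G_T\circ f_*$.

Consider the measures $T(f(y),\cdot\times\{s\})$ and $f_*T'(y,\cdot\times\{s\})$. The image of either under $G_T$ assigns to a word $s_1\dots s_n$ the probability of $ss_1\dots s_n$ from $y$. The two measures are therefore equal, so $f$ is transition-preserving. $\Box$

## VI. DISCUSSION

Under the hypotheses of Theorems 4.1 and 5.2, the necessary conditions of Proposition 2.2 become sufficient, up to a null set in the first case. Three examples show why the statements take this form.

**Example 6.1 (Atoms).** On $[0,1]$ with Lebesgue measure $\lambda$, let

$$P(x,\cdot)=\alpha\delta_x+(1-\alpha)\lambda,\qquad0<\alpha<1.$$

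This dynamics is reversible, injective on $L^2(\lambda)$, and separates distributions. However, $P\phi=\alpha\phi+\text{const}$, so $\sigma(g)$ is stable for every measurement $g$. The reduced generator has at most $|\Delta|$ states, however small $\alpha$ is. $\Box$

**Example 6.2 (The Exceptional Set).** Let $Q$ be the space of infinite subsets of $\mathbb N$. In one step, retain each element independently with probability $1/2$. This dynamics is diffuse. It separates distributions, because for every finite $F\subset\mathbb N$,

$$\mu P\{z\supseteq F\}=2^{-|F|}\,\mu\{x\supseteq F\}.$$

The Galvin–Prikry theorem [19] states that for every finite-valued Borel function $g$ on $Q$, there is an $x\in Q$ such that $g$ is constant on the set $R$ of infinite subsets of $x$. This set $R$ is absorbing. Hence the Borel sets that contain $R$ or avoid $R$ form a stable $\sigma$-algebra.

Every finite measurement therefore collapses a continuum of states. In general one cannot take $Q_0=Q$ in Theorem 4.1, with any finite alphabet. $\Box$

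**Example 6.3 (Reduction versus Causal States).** Let $Q$ be the disjoint union of the cube $H=[0,1]^{\mathbb N}$ and the interval $J=[0,1]$. Let $\nu_0$ be product Lebesgue measure on $H$, and let $\nu_1(dx)=2x_1\,\nu_0(dx)$. From $x\in H$ the chain moves to $J$, and from $z\in J$ it moves to $H$, according to

$$P(x,dz)=\Big(1+\sum_{i\ge1}2^{-i}x_i\cos(\pi iz)\Big)dz,\qquad P(z,\cdot)=z\nu_1+(1-z)\nu_0.$$

This dynamics is smoothing and separates states. One measure dominates all its transition probabilities. By Theorem 4.1, a generic three-symbol measurement is reduced on all of $Q$.

Now let $g$ be any finite measurement. Every word function is affine on $J$. For $x\in H$, the process $G_{T_g}(\delta_x)$ therefore depends only on the $2|\Delta|$ numbers

$$\int_{J\cap\{g=s\}}z^k\,P(x,dz),\qquad s\in\Delta,\quad k=0,1.$$

These are affine functions of $x$. Any $2|\Delta|+1$ coordinates thus support a nonzero direction along which they are all constant. The causal state of every $x\in(0,1)^{\mathbb N}$ consequently contains an infinite-dimensional convex set. $\Box$

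Theorem 5.2 gives a large stochastic class in which reduction and causal-state reduction generically agree, as Ref. 1 anticipated. Example 6.3 shows that smoothing and separation of states do not suffice for this agreement.

We do not know whether two symbols suffice in the full generality of Theorem 4.1. Our proof needs the third symbol so that the modulation leaves the carrier exactly unchanged.

## VII. APPLICATION AREAS

In sensor design, Theorem 5.2 shows that within its class the alphabet size places no limit on what can be identified from repeated trials. The initial distribution is determined by the *law* of the output, not by one output sequence. We prove no bound on the number of trials, and no regularity of the detector region beyond measurability.

In model reduction, one looks for an exact Markovian coarse-graining that retains a chosen observable. Under the hypotheses of Theorem 4.1, a generic three-valued observable admits none modulo null sets, apart from the full model. Exact reducibility is then a special property of the observable.

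## VIII. CONCLUSION

For deterministic sources, entropy limits which dynamics can survive reduction behind a finite measurement. For diffuse sources that separate states, three symbols preserve almost every state. For smoothing sources that separate distributions, two symbols preserve every initial distribution. Natural next steps are to decide whether the third symbol is ever needed, and to find conditions under which the measurement can be geometrically simple.
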